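# Verifiable Differential Privacy from Subset Sums of Fair Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the verifiable differential privacy (DP) protocol of Biswas and Cormode, a prover commits to fair coins and opens their sum added to a count. The protocol uses $\Theta(\log(1/\delta)/\varepsilon^2)$ coins, has mean squared error of the same order, and needs $\delta>0$. Later work obtained Laplace accuracy by proving non-linear sampling circuits. We show that it is enough to change the public weights in the sum and the way the verifier reads it.

For $\varepsilon\le1$, a fixed number of provers and a large enough prime field $\mathbb Z_q$, one opened subset sum per prover gives mean squared error $O(1/\varepsilon^2)$. It takes $\log_2(1/\delta)+O(\log(1/\varepsilon)+\log\log(1/\delta))$ coins. With $n$ clients, $\log_2q+O(\log(n/\varepsilon))$ coins give the same error under pure DP. Every non-trivial protocol of this form needs $\min\{\log_2(1/\delta),\log_2q\}$ coins. For a single prover, $\mathrm{poly}(1/\delta)$ linear openings bring the error within any fixed factor $1+\eta$ of the discrete Laplace mechanism. The results are asymptotic, and their constants are large.

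## 1 Introduction

A curator who publishes a noisy statistic can falsify it and blame the noise. Biswas and Cormode [BC22] introduced verifiable DP to take away this excuse. Their curator commits to bits and proves that they are bits. Public coins then flip some of them, which makes the bits fair while keeping them secret. Finally the curator opens the count plus the sum of the bits, and the verifier checks one linear equation between commitments.

This simplicity has three costs:

- The protocol needs $100\ln(2/\delta)/\varepsilon^2$ bit proofs, which dominate its running time.
- Its mean squared error exceeds that of the Laplace mechanism by a factor of order $\log(1/\delta)$.
- It cannot give $\delta=0$.

Biswas and Cormode left verifiable Laplace noise open. Sun and He [SH25] obtained it by proving in zero knowledge that a sampling circuit was evaluated correctly.

Some non-linear step of this kind appears unavoidable. A weighted sum of fair coins has Gaussian tails, and noise with Gaussian tails must pay the factor $\log(1/\delta)$. We ask: *how far can the original protocol be improved if the prover still opens only fixed linear functions of fair coins?*

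All three costs can be removed. The argument about tails concerns only the magnitude of the opened value, and its residues can locate the count much more precisely. Our contributions, for $\varepsilon\le1$ and a sufficiently large prime $q$, are as follows.

1. **Optimal order of error from one opening.** For any fixed number of provers, we give weights and a public decoder with mean squared error $O(1/\varepsilon^2)$, under both approximate and pure DP (Theorem 4.3). The prover proves nothing beyond what it proves in [BC22].

2. **The optimal number of coins.** Suppose $n$ and $1/\varepsilon$ are polynomial in the security parameter, while $q$ and $1/\delta$ are superpolynomial. Then these schemes use $(1+o(1))\min\{\log_2(1/\delta),\log_2q\}$ coins. This is optimal for linear schemes, including the leading constant (Theorem 6.1).

3. **Laplace noise.** For a single prover and $\delta>0$, linear openings of $\mathrm{poly}(1/\delta)\log(2/\varepsilon)$ coins achieve $1+\eta$ times the discrete Laplace variance, for any fixed $\eta>0$ (Theorem 5.3). With no bound on the coins, they emulate every symmetric compound Poisson noise on $\mathbb Z$ to any accuracy (Theorem 5.2).

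## 2 Preliminaries

### 2.1 Notation

Logarithms written $\log$ are binary. There are $n\ge1$ clients, each holding a bit, and $Q\in\{0,\dots,n\}$ is the sum of their bits. There are $K\ge1$ provers. For a random variable $Z$, we write $Z^*$ for a sum of $K$ independent copies.

A *coin* is a uniform bit. A *coin sum* in an abelian group is a variable $\sum_jb_ja_j$ with independent coins $b_j$ and fixed weights $a_j$. For $\lambda=2^\ell$, a *$\lambda$-die* is the coin sum $\sum_{j<\ell}2^jb_j$, which is uniform on $\{0,\dots,\lambda-1\}$. Distances between distributions are total variation distances.

### 2.2 Privacy Background

**Definition 1.** A random element $X$ of an abelian group is *$(\varepsilon,\delta)$-private along $u$* if, for every set $S$ and both signs,
$$\Pr[X\in S]\le e^\varepsilon\Pr[X\pm u\in S]+\delta .$$

This says exactly that $Q\mapsto Qu+X$ is $(\varepsilon,\delta)$-DP. We use three standard facts [Vad17]:

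- Homomorphisms preserve privacy.
- The parameters of independent components add.
- Privacy along $u$ implies $\big(j\varepsilon,\ \delta\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}\big)$-privacy along $ju$.

A coin sum $X$ has the same law as $\sum_ja_j-X$, so for coin sums it suffices to check one sign.

**Laplace noise.** The law $\mathrm{DLap}(\varepsilon)$ on $\mathbb Z$ has mass proportional to $e^{-\varepsilon|z|}$. It gives the optimal pure DP mechanism for counting [GRS12]. Its variance is $v(\varepsilon)=1/(2\sinh^2(\varepsilon/2))\le2/\varepsilon^2$. Mean squared error $\Omega(1/\varepsilon^2)$ is unavoidable when $\varepsilon n$ is large and $\delta/\varepsilon$ is small [Vad17].

**Three elementary tools.** The next lemmas are versions of familiar facts. We prove them in the form we need.

**Lemma 2.1 (Interpolation).** *Let $X$ be $(\ln\rho,\delta)$-private along $wu$, where $w$ is a power of two. Let $T$ be an independent sum of two $w$-dice. Then $X+Tu$ is $\big((\rho-1)/w,\ \delta/w\big)$-private along $u$.*

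*Proof.* Fix $S$ and put $x_k=\Pr[X+ku\in S]$. Then
$$\Pr[X+Tu\in S]=w^{-2}\sum_{k=0}^{w-1}\big((k+1)x_k+(w-k-1)x_{k+w}\big),$$
$$\Pr[X+(T+1)u\in S]=w^{-2}\sum_{k=0}^{w-1}\big(kx_k+(w-k)x_{k+w}\big).$$
The $k$-th summands are both at least $w\min(x_k,x_{k+w})$. They differ by $|x_k-x_{k+w}|\le(\rho-1)\min(x_k,x_{k+w})+\delta$. Summing over $k$ proves the claim. ∎

**Lemma 2.2 (Dice).** *Let $\lambda\ge4$ be a power of four. The sum of $s$ independent $\lambda$-dice is $(s/\sqrt\lambda,\ \lambda^{-s/2})$-private along $1$.*

*Proof.* The mass function $f$ is a convolution of log-concave sequences, so it is log-concave [Hog74]. For $0\le x<\lambda$ we have $f(x)=\lambda^{-s}\binom{x+s-1}{s-1}$. Hence $f(x)\le(1+s/\sqrt\lambda)f(x-1)$ at $x=\sqrt\lambda$, and by log-concavity at every larger $x$. The sum is below $\sqrt\lambda$ only if every die is, which has probability $\lambda^{-s/2}$. ∎

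**Lemma 2.3 (Purification).** *Let the integer variable $X$ be $(\varepsilon,\delta)$-private along $1$. Let $Z$ be independent of $X$ and take every value in $\mathbb Z_N$ with probability at least $f>0$. Then, for every $\alpha\in\mathbb Z_N$, the variable $\alpha X+Z$ is $(\varepsilon+\delta/f,\,0)$-private along $\alpha$.*

*Proof.* Fix $y$ and let $\phi(x)=\Pr[Z=y-\alpha x]\in[f,1]$. Then
$$\mathbb E\phi(X)\le e^\varepsilon\,\mathbb E\phi(X\pm1)+\delta\le(e^\varepsilon+\delta/f)\,\mathbb E\phi(X\pm1).\qquad∎$$

## 3 A Model for Linear Verifiable DP

**Definition 2 (Linear scheme).** A linear scheme with $m$ coins and $d$ openings consists of vectors $u,a_1,\dots,a_m\in\mathbb Z_q^d$ and a decoder $\mathrm{Dec}:\mathbb Z_q^d\to\mathbb R$. Its noise is the coin sum $Z=\sum_jb_ja_j$. The scheme is *$(\varepsilon,\delta)$-private* if $Z$ is $(\varepsilon,\delta)$-private along $u$. Its error with $K$ provers is
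$$\mathrm{Err}_K=\max_{0\le Q\le n}\mathbb E\big(\mathrm{Dec}(Qu+Z^*)-Q\big)^2 .$$

Privacy concerns everything that is opened, and one prover's noise must suffice for it. The binomial mechanism is the case $d=1$, $u=a_j=1$ and $\mathrm{Dec}(y)=y-Km/2$.

Every linear scheme runs in the protocol of [BC22]. As there, $\mathrm{Com}$ is the Pedersen commitment in a group of prime order $q$. We work in their hybrid model, with two oracles. The first receives an opening and certifies that it is a bit. The second supplies public coins. Early exit is not counted as a breach.

1. Clients share, commit to and validate their inputs as in [BC22]. Afterwards prover $k$ holds an opening $(X_k,r_k)$ of a public commitment $C_k$, where $\sum_kX_k=Q$.
2. Each prover commits to $m$ uniform bits, $c_j=\mathrm{Com}(v_j,s_j)$, and has them certified.
3. Fresh public coins $e_j$ are drawn, and $b_j=v_j\oplus e_j$. Let $\hat c_j=c_j$ if $e_j=0$, and $\hat c_j=\mathrm{Com}(1,0)/c_j$ otherwise.
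4. Prover $k$ sends $y_k=X_ku+\sum_jb_ja_j$ and $z_k=r_ku+\sum_j(-1)^{e_j}s_ja_j$.
5. The verifier checks $C_k^{\,u}\prod_j\hat c_j^{\,a_j}=\mathrm{Com}(y_k,z_k)$ in each coordinate. It outputs $\mathrm{Dec}(\sum_ky_k)$.

**Theorem 3.1.** *Consider an $(\varepsilon,\delta)$-private linear scheme with $\delta<1$, and with $m,d$ polynomial in the security parameter. In the hybrid model the protocol has the following properties.*

- **Completeness.** *Honest provers are always accepted.*
- **Soundness.** *Assume that discrete logarithms are hard. Against efficient provers, except with negligible probability, the verifier either rejects or obtains $\sum_ky_k=Qu+Z^*$, formed from the independent fair coins of step 3.*
- **Zero knowledge.** *If the clients and one prover are honest, the joint view of the verifier and the other provers can be simulated perfectly from $Qu+Z$.*

The proof follows [BC22] and is in Appendix A. It remains to design good linear schemes.

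## 4 Verifiable Subset-Sum Mechanism

In this section $K$ is fixed, $B=64K$, and all constants may depend on $K$.

### 4.1 An Intuitive But Incomplete Construction

A coin sum modulo $N$ can take every value and yet lie, with high probability, in a set of size $N^{1-\Omega(1)}$. Such noise behaves like a channel that makes rare errors. It is usually decoded exactly, but it never rules out any input.

Suppose we add a few dice to $Q$ and send the result through this channel. Lemma 2.3 gives pure DP, and after decoding only the dice remain as error. However, a channel that distinguishes $M$ inputs has masses as small as $1/\mathrm{poly}(M)$. The dice must fail less often than that, so their width grows with $M$.

We therefore use many channels at once. Wide dice place $Q$ in a short interval, and narrower dice then need to distinguish only the points of that interval. The privacy losses form a convergent series.

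### 4.2 Extending To Many Scales

**Lemma 4.1 (Channel).** *Let $N$ be a prime with $B^{g-1}<N\le B^g$. Let $Z=\sum_{k<g}B^kH_k\bmod N$, where each $H_k$ is a sum of $B-1$ fresh coins. Let $p$ be the mass function of $Z^*$.*

1. *$Z$ takes every value in $\mathbb Z_N$ with probability at least $2^{-Bg}$.*
2. *For every positive integer $M<N$ there is $\alpha\in\mathbb Z_N$ such that the event*
$$F=\{p(Z^*+\alpha t)\ge p(Z^*)\text{ for some integer }0<|t|\le M\}$$
*has probability at most $2BM\,2^{-g}$.*

*Proof.* Every residue has a base-$B$ expansion with $g$ digits, and $H_k$ takes each digit value with probability at least $2^{-B}$. This proves the first claim.

Let $\pi_0$ be the mass function of $H_k^*$. It is binomial, with some mean $\mu$ and standard deviation $\sigma\le4K$. By Cauchy–Schwarz,
$$\Big(\sum_x\sqrt{\pi_0(x)}\Big)^2\le\sum_x\pi_0(x)\Big(1+\frac{(x-\mu)^2}{\sigma^2}\Big)\cdot\sum_{x\in\mathbb Z}\frac1{1+(x-\mu)^2/\sigma^2}\le2(1+\pi\sigma)\le\frac B2 .$$
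The square root is subadditive, so $(\sum_z\sqrt{p(z)})^2\le(B/2)^g$.

For fixed $t$,
$$\Pr[p(Z^*+\alpha t)\ge p(Z^*)]\le\sum_z\sqrt{p(z)\,p(z+\alpha t)}.$$
If $\alpha$ is uniform then so is $\alpha t$. The right side therefore averages to at most $(B/2)^g/N\le B2^{-g}$. Sum over the $2M$ values of $t$, and choose an $\alpha$ that does at least as well as the average. ∎

**Lemma 4.2 (Ladder).** *There is a constant $C$ with the following property. For all $\varepsilon\in(0,1]$ and $r\ge2$ there are $N\le(r/\varepsilon)^C$, an element $u\in\mathbb Z_N$, and a coin sum $Z$ in $\mathbb Z_N$ with at most $C\log(r/\varepsilon)$ coins, such that:*

1. *$Z$ has full support and is $(\varepsilon,0)$-private along $u$.*
2. *There are a decoder $D$ and a function $E$ of the coins, with $\mathbb E[E^4]\le C/\varepsilon^4$, such that*
$$|D(Qu+Z^*,\tilde Q)-Q|\le E\quad\text{for all integers }Q,\tilde Q\text{ with }|Q-\tilde Q|\le r .$$

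The bound in part 2 holds pointwise, so the hint $\tilde Q$ may depend on the coins.

*Proof.* **The rungs.** Put $s=32B+2$. Let $\lambda_0$ be the least power of four with $\sqrt{\lambda_0}\ge2K(s+1)$, and let $\lambda_{i+1}=\lambda_i^2$. Let $I$ be the least index with $\lambda_I\ge r+2K+1$.

For $0\le i\le I$, apply Lemma 4.1 with $g=16\log\lambda_i$ and $M=2\lambda_i^3$. Bertrand's postulate supplies the primes $N_i$, which are odd and distinct. We obtain $Z_i,p_i,\alpha_i$ and events $F_i$ with
$$\Pr[F_i]\le4B\lambda_i^{-13}.$$
Let $S_i$ be a sum of $s$ fresh $\lambda_i$-dice. In $\prod_i\mathbb Z_{N_i}$, define $Z'=(\alpha_iS_i+Z_i)_i$ and $\alpha=(\alpha_i)_i$.

**Privacy of the rungs.** By Lemmas 2.2 and 2.3, component $i$ is purely private along $\alpha_i$, with parameter
$$s/\sqrt{\lambda_i}+\lambda_i^{-s/2}\lambda_i^{16B}\le(s+1)/\sqrt{\lambda_i}.$$
These parameters sum to at most $2(s+1)/\sqrt{\lambda_0}\le1$. So $Z'$ is $(1,0)$-private along $\alpha$.

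**Decoding the rungs.** Suppose we see $y=V\alpha+Z'^*$ for an integer $V$, together with an integer $\tilde V$ satisfying $|V-\tilde V|\le\lambda_I$. Put $V_i=V+S_i^*$. Then $y_i=\alpha_iV_i+Z_i^*$ and $0\le V_i-V\le Ks\lambda_i$.

Set $\hat V_{I+1}=\tilde V$. For $i=I,\dots,0$, let $\hat V_i$ maximise $p_i(y_i-\alpha_ix)$ over the integers $x$ in the window $|x-\hat V_{i+1}|\le\lambda_i^3$.

If $V_i$ lies in its window and $F_i$ does not occur, then $\hat V_i=V_i$. The value $V_I$ lies in its window, because $(Ks+1)\lambda_I\le\lambda_I^3$. If $\hat V_{i+1}=V_{i+1}$, then $V_i$ lies in its window too, because $|V_i-V_{i+1}|\le Ks\lambda_i^2\le\lambda_i^3$.

So if no $F_i$ occurs, then $|\hat V_0-V|\le\lambda_0^3$. If $i$ is the largest index for which $F_i$ occurs, then
$$|\hat V_0-V|\le\sum_{j\le i}\lambda_j^3+|\hat V_{i+1}-V_i|+|V_i-V|\le4\lambda_i^3 .$$
The error is thus at most $E_0=\max\{\lambda_0^3,\ \max_i4\lambda_i^3\mathbf 1_{F_i}\}$. This bound depends on neither $V$ nor $\tilde V$, and
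$$\mathbb E[E_0^4]\le\lambda_0^{12}+1024B\sum_i\lambda_i^{-1}=O(1).$$

**Reducing the privacy parameter to $\varepsilon$.** Let $w$ be the power of two in $[2/\varepsilon,4/\varepsilon)$. The group $\mathbb Z_w\times\prod_i\mathbb Z_{N_i}$ is cyclic, and we take $N$ to be its order. Put
$$u=(1,w^{-1}\alpha),\qquad Z=(0,Z')+Tu,$$
where $T$ is a sum of two fresh $w$-dice. Since $wu=(0,\alpha)$, Lemma 2.1 gives pure privacy with parameter $(e-1)/w\le\varepsilon$. Both $T\bmod w$ and $Z'$ have full support, so $Z$ does too.

The first coordinate of $Qu+Z^*$ is the remainder $\rho$ of $Q+T^*$ modulo $w$. Subtracting $\rho u$ leaves $(0,V\alpha+Z'^*)$, where $V=\lfloor(Q+T^*)/w\rfloor$. The hint $\tilde V=\lfloor\tilde Q/w\rfloor$ is within $r+2K+1$ of $V$. The decoder outputs $w\hat V_0$, whose error is at most $E=w(E_0+2K)$.

Finally, $\sum_i\log\lambda_i\le2\log\lambda_I=O(\log r)$. Hence $\log N$ and the number of coins are both $O(\log(r/\varepsilon))$. ∎

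### 4.3 Main Construction

The ladder lives in $\mathbb Z_N$, while the commitments live in $\mathbb Z_q$. We lift the weights to integers and add a random multiple of $N$ to hide the quotient. This mask accounts for the leading term in the number of coins.

**Theorem 4.3.** *For every $K$ there is $C$ such that the following hold for all $n\ge1$ and $\varepsilon\in(0,1]$.*

**(a)** *Let $\delta\in(0,1/4]$ and $L=\lceil\log(1/\delta)\rceil$. For every prime $q\ge n(L/\varepsilon)^C$ there is an $(\varepsilon,\delta)$-private linear scheme with one opening, at most $L+C\log(L/\varepsilon)$ coins, and $\mathrm{Err}_K\le C/\varepsilon^2$. The fourth moment of its error is at most $C/\varepsilon^4$.*

**(b)** *For every prime $q\ge(2n/\varepsilon)^C$ there is an $(\varepsilon,0)$-private linear scheme with one opening, at most $\log q+C\log(2n/\varepsilon)$ coins, and $\mathrm{Err}_K\le C/\varepsilon^2$.*

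*Proof of (a).* Apply Lemma 4.2 with parameter $\varepsilon/2$ and $r=C'(L/\varepsilon)^3$, for a constant $C'$ chosen below. Let $m_0$ be the number of coins it uses, and put $J=m_0+1$. Lift the weights to integers in $[0,N)$ and $u$ to an integer in $[N,2N)$. From now on $Z$ denotes the integer coin sum.

Let $\lambda$ be the power of two in $[2JL/\varepsilon,4JL/\varepsilon)$. Let $R$ be $\lambda$ times a sum of $L$ coins, plus two $\lambda$-dice. The noise of the scheme is
$$W=Z+NR .$$

**Privacy.** A sum of $L$ coins is $(\ln L,2^{-L})$-private along $1$. By Lemma 2.1, $R$ is $(L/\lambda,\,2^{-L}/\lambda)$-private along $1$. It is therefore $(\varepsilon/2,\delta)$-private along every $j$ with $1\le j\le J$.

Fix $S\subseteq\mathbb Z$. For $0\le z<N$, let $\phi(z)$ and $\psi(z)$ be the maximum and minimum of $\Pr[z+N(j+R)\in S]$ over $0\le j\le J$. Then $\phi\le e^{\varepsilon/2}\psi+\delta$. The quotients of $Z$ and $Z+u$ by $N$ lie in $[0,J]$. Using the privacy of the ladder in the third step,
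$$\begin{aligned}\Pr[W\in S]&\le\mathbb E\,\phi(Z\bmod N)\le e^{\varepsilon/2}\,\mathbb E\,\psi(Z\bmod N)+\delta\\&\le e^{\varepsilon}\,\mathbb E\,\psi((Z+u)\bmod N)+\delta\le e^\varepsilon\Pr[W+u\in S]+\delta .\end{aligned}$$
Reduction modulo $q$ preserves this.

**Accuracy.** Let $Y=Qu+W^*$ and $\tilde Q=\lfloor Y/u\rfloor$. Then
$$0\le\tilde Q-Q\le K\big(m_0+(L+2)\lambda\big)\le9KJL^2/\varepsilon .$$
Since $J=O(\log C'+\log(L/\varepsilon))$, this is at most $r$ when $C'$ is large enough. It follows that $0\le Y<2N(n+r+1)\le q$ for large $C$. The verifier thus knows $Y$ as an integer. It outputs $D(Y\bmod N,\tilde Q)$, and Lemma 4.2 bounds the error.

The number of coins is $L+m_0+2\log\lambda=L+O(\log(L/\varepsilon))$. ∎

*Proof of (b).* Here the mask wraps around $\mathbb Z_q$ a few times, and one further channel tells the verifier how many.

Apply Lemma 4.2 with parameter $\varepsilon/2$ and $r=n+1$, and call its group $\mathbb Z_{N'}$. Let $g$ be least such that $B^{g-1}\ge\max\{N',6K\}$ and $12BK2^{-g}\le1/(2n^2)$. Apply Lemma 4.1 with this $g$ and $M=6K$, obtaining $N_\circ,Z_\circ,p_\circ,\alpha$ and $F$. Since $\Pr[F]<1$, we have $\alpha\ne0$.

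Append to the ladder a component in $\mathbb Z_{N_\circ}$ with noise $q\alpha^{-1}Z_\circ$, in which $u$ is zero. The result is a coin sum $Z$ in $\mathbb Z_N$, where $N=N'N_\circ\le(2n/\varepsilon)^{O(1)}<q$. It has $m_0=O(\log(2n/\varepsilon))$ coins and is $(\varepsilon/2,0)$-private along $u$. It has full support, so its mass function $\bar p$ is at least $2^{-m_0}$ everywhere. Lift its weights and $u$ to $[0,N)$.

Let $2^k$ be the least power of two that is at least $q/N$, and let $t=m_0+\lceil\log(50/\varepsilon)\rceil$. For large $C$ we have $q\ge N(m_0+n+1)$ and $2^{k-t}\ge m_0$. Let $R$ be a $2^k$-die plus $2^{k-t}$ times a $2^t$-die. The noise is again $W=Z+NR$. It uses $m_0+k+t\le\log q+O(\log(2n/\varepsilon))$ coins.

**Privacy.** The mass function of $R$ is
$$f(x)=2^{-k-t}\,\#\{0\le i<2^t:\ x-2^k<i2^{k-t}\le x\}.$$
It is supported in $[0,2^{k+1})$ and is at least $2^{-k-1}$ on $[2^{k-1},3\cdot2^{k-1})$. It changes by at most $2^{-k-t}$ when $x$ moves by at most $2^{k-t}$.

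Let $\iota\in\{0,1\}$. We have $\lfloor(Z+\iota u)/N\rfloor\le m_0$, so for every integer $x$,
$$\big|\Pr[W+\iota u=x]-\bar p(x-\iota u)\,f(\lfloor x/N\rfloor)\big|\le2^{-k-t}.$$
Also $0\le W+\iota u<5q$. Fix $y\in\mathbb Z_q$, and let $\Phi_\iota$ be the sum of $\bar p(x-\iota u)f(\lfloor x/N\rfloor)$ over the five lifts $x\in[0,5q)$ of $y$. Privacy modulo $N$ gives $\Phi_0\le e^{\varepsilon/2}\Phi_1$.

The interval $[N2^{k-1},3N2^{k-1})$ contains at least $q$ integers and lies in $[0,5q)$, so it contains a lift of $y$. Hence $\Phi_\iota\ge2^{-m_0-k-1}$. It follows that $\Pr[W+\iota u\equiv y]$ equals $\Phi_\iota$ up to relative error $10\cdot2^{m_0-t}\le\varepsilon/5$. Therefore
$$\frac{\Pr[W\equiv y]}{\Pr[W+u\equiv y]}\le e^{\varepsilon/2}\,\frac{1+\varepsilon/5}{1-\varepsilon/5}\le e^\varepsilon .$$

**Accuracy.** The integer $Y=Qu+W^*$ lies in $[0,6Kq)$. Among the lifts $x$ of the opened value in this range, the verifier chooses one that maximises $p_\circ(\alpha q^{-1}x\bmod N_\circ)$. For $x=Y+jq$, the argument of $p_\circ$ is $Z_\circ^*+\alpha j$. So the choice is $Y$ unless $F$ occurs.

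The verifier outputs $D(x\bmod N',0)$, clipped to $[0,n]$. The mean squared error is at most $O(1/\varepsilon^2)+n^2\Pr[F]=O(1/\varepsilon^2)$. ∎

## 5 Verifiable Laplace Mechanism

We now take $K=1$ and remove the constant factor from the error.

A *symmetric compound Poisson* law is the law of $\sum_{k\ge1}k(P_k-P_k')$, where $P_k,P'_k$ are independent Poisson variables of mean $\nu_k$ and $\sum_k\nu_k<\infty$. Expanding the logarithm of the geometric generating function shows that $\nu_k=e^{-\varepsilon k}/k$ gives $\mathrm{DLap}(\varepsilon)$. To imitate such a law we need rare jumps that stay unlikely even after the verifier has seen everything.

**Hidden carries.** A *block* consists of $h\ge3$ coins with sum $H$. Let $\bar H\in\{1,\dots,h-1\}$ be congruent to $H$ modulo $h-1$, and define the *carry* $\chi=(H-\bar H)/(h-1)$. The carry is $1$ if $H=h$, is $-1$ if $H=0$, and is zero otherwise.

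When $\bar H$ is revealed, the all-ones string is hidden among the $h$ strings of weight one. Likewise, the all-zeros string is hidden among those of weight $h-1$.

Given rates $\nu_1,\dots,\nu_{k_0}$, take $\lfloor\nu_k2^h\rfloor$ blocks with label $k$. Write $k_i$ for the label of block $i$, and let $\Delta=\sum_ik_i\chi_i$.

**Lemma 5.1.** *For all $\tau,\nu>0$ and $k_0\ge1$ there are $c,h_0>0$ with the following property. Let $h\ge h_0$, and let all rates be at most $\nu$. With probability at least $1-e^{-ch}$ over $(\bar H_i)_i$, the conditional law of $\Delta$ is within $\tau$ of the symmetric compound Poisson law with these rates. Moreover, with $\mu_j=2\sum_kk^j\nu_k$,*
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\le\mu_2,\qquad\mathbb E\Delta^4\le\mu_4+3\mu_2^2 .$$

*Proof.* The carries are independent and equal each of $\pm1$ with probability $2^{-h}$. This gives the moments.

Let $A_k^+$ and $A_k^-$ count the blocks of label $k$ with $\bar H=1$ and $\bar H=h-1$, respectively. Each count is binomial, with $\lfloor\nu_k2^h\rfloor$ trials and success probability $(h+1)2^{-h}$. By the Chernoff bound, for large $h$, with probability at least $1-e^{-ch}$ all $2k_0$ counts satisfy
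$$\big|A_k^\pm/(h+1)-\nu_k\big|\le\tau/(4k_0).$$

Given the residues, the numbers of positive and negative carries of label $k$ are independent, with laws $\mathrm{Bin}(A_k^\pm,1/(h+1))$. By Le Cam's inequality [LeC60], $\mathrm{Bin}(A,p)$ is within $Ap^2+|Ap-\nu_k|$ of the Poisson law of mean $\nu_k$. For large $h$ this is at most $\tau/(2k_0)$. Adding the $2k_0$ distances finishes the proof. ∎

**Theorem 5.2.** *Let $\mathcal D$ be a symmetric compound Poisson law on $\mathbb Z$, and let $\tau>0$ and $n\ge1$. For every sufficiently large prime $q$ there are a linear scheme and a randomised map $\mathrm{Sim}$ with the following property. For each $Q\in\{0,\dots,n\}$, with $Y=Qu+Z$,*

- *$\mathrm{Dec}(Y)$ is within $\tau$ of $Q+\mathcal D$, and*
- *$Y$ is within $\tau$ of $\mathrm{Sim}(Q+\mathcal D)$.*

*Proof.* Discard the rates beyond a large $k_0$, which changes $\mathcal D$ by at most $2\sum_{k>k_0}\nu_k$. With fresh $\Lambda$-dice $R_i$, open
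$$Y_0=(h-1)Q+\sum_ik_iH_i,\qquad Y_i=H_i+(h-1)R_i .$$
For large $q$ nothing wraps around. The decoder reads $\bar H_i$ from $Y_i$ and outputs $(Y_0-\sum_ik_i\bar H_i)/(h-1)=Q+\Delta$.

On input $x$, the simulator samples its own $\bar H_i$ and $R_i$. It outputs $(h-1)x+\sum_ik_i\bar H_i$ together with the values $\bar H_i+(h-1)R_i$.

In the real output, replacing $Y_i$ by $\bar H_i+(h-1)R_i$ costs distance at most $1/\Lambda$ per block. By Lemma 5.1, $\Delta$ can then be replaced by an independent sample of $\mathcal D$ at arbitrarily small cost. Choose $k_0$, $h$ and $\Lambda$ large, in that order. ∎

Theorem 5.2 makes no claim of efficiency. For privacy, however, we need not make $\tau$ as small as $\delta$. On a cycle of constant length a constant $\tau$ suffices, and Theorem 4.3 can unwind the cycle.

**Theorem 5.3.** *For every $\eta>0$ there is $C$ with the following property. Let $n\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$, and let $q\ge n(\varepsilon\delta)^{-C}$ be prime. There is an $(\varepsilon,\delta)$-private linear scheme with at most $\delta^{-C}$ openings, at most $\delta^{-C}\log(2/\varepsilon)$ coins, and*
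$$\mathrm{Err}_1\le(1+\eta)\,v(\varepsilon).$$

*Proof.* Fix a small $\theta\le1/4$ depending on $\eta$, and put $\varepsilon'=\varepsilon/(1+6\theta)$. Let $w\ge1$ be the least power of two with $\beta:=w\varepsilon'\ge\theta$. Then $\beta\in[\theta,1]$. If $w>1$, then also $\beta<2\theta$ and $\varepsilon'<\theta$. The scheme has two independent parts.

**Coarse part.** Use Theorem 4.3(a) with parameters $(\theta\varepsilon',\delta/2)$. Since $1/\varepsilon'\le w/\theta$, its estimate $\tilde Q$ satisfies $\mathbb E(\tilde Q-Q)^4=O_\theta(w^4)$.

**Fine part.** Take blocks with rates $\nu_k=e^{-\beta k}/k$ for $k\le k_0$. Let $T$ be a sum of two $w$-dice, so that $T=0$ if $w=1$. In $\mathbb Z_{w(h-1)P}\times\prod_i\mathbb Z_{h-1}$, put
$$u=(h-1,0),\qquad X=\Big(w\sum_ik_iH_i,\ (H_i)_i\Big).$$
The noise is $X+Tu$. We choose $P$, $k_0$ and $h$ below, in that order.

**Accuracy.** Subtracting $w\sum_ik_i\bar H_i$ from the first coordinate reveals $Q+\xi$ modulo $wP$, where $\xi=T+w\Delta$. The decoder outputs the integer in this residue class that is nearest to $\tilde Q$.

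Let $\Gamma=|\xi|+2|\tilde Q-Q|$. The error is always at most $\Gamma$ in absolute value, and it equals $\xi$ when $\Gamma<wP/2$. Hence
$$\mathrm{Err}_1\le\mathbb E\xi^2+4\,\mathbb E\Gamma^4/(wP)^2 .$$
By Lemma 5.1, $\mathbb E\Gamma^4=O_\theta(w^4)$, uniformly in $P$, $k_0$ and $h$. Choose $P$, depending only on $\theta$, so that the last term is at most $\theta w^2\le\theta/\varepsilon'^2$.

Next, $\mathbb E\xi^2\le4(w-1)^2+w^2v(\beta)$. This equals $v(\varepsilon')$ if $w=1$. If $w>1$ it is at most $(2+16\theta^2)/\varepsilon'^2$, which is $(1+O(\theta))v(\varepsilon')$ because $\varepsilon'<\theta$. In both cases $\mathrm{Err}_1\le(1+O(\theta))v(\varepsilon)$, with an absolute implied constant.

**Privacy.** The law $\mathrm{DLap}(\beta)$, reduced modulo $P$, is $(\beta,0)$-private along $1$. All its masses are at least $f=\tanh(\theta/2)e^{-P}$. Choose $\tau<f$ with $(f+\tau)/(f-\tau)\le e^{\theta^2}$. Then every law on $\mathbb Z_P$ within $\tau$ of it is $((1+\theta)\beta,0)$-private along $1$.

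Choose $k_0$ with $2\sum_{k>k_0}e^{-\theta k}/k\le\tau/2$, and apply Lemma 5.1 with $\tau/2$ and $\nu=1$. Some $h=O_\theta(\log(1/\delta))$ makes the exceptional probability at most $\delta/4$.

The variable $X$ is a function of the residues and $\Delta\bmod P$, and adding $wu$ increments $\Delta$. So $X$ is $((1+\theta)\beta,\delta/4)$-private along $wu$. If $w>1$, apply Lemma 2.1, using $e^x-1\le x(1+x)$ for $x=(1+\theta)\beta\le3\theta$. In either case the fine part is $((1+5\theta)\varepsilon',\delta/4)$-private along $u$.

**Moving to $\mathbb Z_q$.** Suppose the fine part has $m'$ coins and $d'$ cyclic factors. For each factor $\mathbb Z_M$, lift the coefficients to $[0,M)$ and add $M$ times a fresh $\Lambda$-die. Here $\Lambda$ is the least power of two above $16d'm'/\delta$.

For $Q\in\{0,1\}$, the lifted output is within $d'm'/\Lambda$ of a randomised function of the original output. This raises $\delta/4$ to at most $\delta/4+(1+e)d'm'/\Lambda\le\delta/2$. The lifted values are below $M(n+m'+\Lambda)<q$, so the decoder recovers the original residues.

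The two parts compose to $(\varepsilon,\delta)$. There are at most $k_02^h=\delta^{-O_\theta(1)}$ blocks, which gives the stated costs. ∎

## 6 Limits of Linear Verifiable DP

A scheme with $u=0$ says nothing about $Q$. Every other scheme obeys the following bound.

**Theorem 6.1.** *An $(\varepsilon,\delta)$-private linear scheme with $u\ne0$ and finite $\varepsilon$ has at least $\min\{\log(1/\delta),\log q\}$ coins, whatever its decoder and number of openings.*

*Proof.* Suppose $m<\log(1/\delta)$. Every point in the support of $Z$ has mass at least $2^{-m}>\delta$. By privacy, the support is closed under adding $u$. Since $u$ has order $q$, we get $2^m\ge q$. ∎

To obtain the second contribution of Section 1, use Theorem 4.3(a) when $\delta\ge1/q$ and Theorem 4.3(b) otherwise.

**The decoder must be non-linear.** For completeness, we make the argument about Gaussian tails precise. Identify $u$ with an integer in $[1,q)$. Call a one-opening decoder *affine* if it outputs $(\tilde y-c)/u$, where $c$ is a real constant and $\tilde y$ represents $y$ in a fixed set of $q$ consecutive integers.

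**Proposition 6.2.** *Let $t=\lfloor\min\{n/4,\ \varepsilon^{-1}\ln(\varepsilon/(4\delta))\}\rfloor$, and suppose $\varepsilon t\ge2$. An $(\varepsilon,\delta)$-private linear scheme with an affine decoder has $\mathrm{Err}_1\ge t/(32\varepsilon)$.*

*Proof.* Suppose $\sigma^2:=\mathrm{Err}_1<t/(32\varepsilon)$, so that $\sigma<t/8$. The mean outputs at $Q=0$ and $Q=n$ differ by at least $n/2$. Hence $q/u\ge n/2\ge2t$.

Lift the weights to $(-q/2,q/2]$. With $x=2\pi^2u^2\sigma^2/q^2\le1/2$,
$$e^{-2x}\le1-x\le\mathbb E\cos\frac{2\pi(Z-c)}q\le\prod_j\cos\frac{\pi a_j}q\le\exp\Big(-\frac{\pi^2}{2q^2}\sum_ja_j^2\Big).$$
So $\sum_ja_j^2\le8u^2\sigma^2$. By Hoeffding's inequality, the lifted sum misses the open interval of radius $ut/2$ about its mean with probability $\gamma\le2e^{-2\varepsilon t}$.

This interval is disjoint modulo $q$ from its translate by $-tu$. Privacy along $tu$ then gives $1-\gamma\le e^{\varepsilon t}\gamma+1/4$. Thus $3/4\le4e^{-\varepsilon t}\le4e^{-2}$, a contradiction. ∎

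Under pure DP, affine decoding therefore has mean squared error $\Omega(n/\varepsilon)$ for large $n$. Theorem 4.3(b) achieves $O(1/\varepsilon^2)$.

## 7 Performance

In Theorem 4.3, each coin costs one commitment, one bit proof and one public coin. The verifier checks one multi-exponentiation per prover. The mass functions $p_i$ can be tabulated, and the multipliers $\alpha_i$ found by exhaustive search. Setup and decoding thus take time polynomial in $n$, $1/\varepsilon$ and $\log q$, and in $\log(1/\delta)$ for part (a).

We have not optimised the constants, and we claim no practical speed-up. Already for $K=1$, the first rung uses 2050 dice of 26 coins each, and the required field is far larger than 256 bits. The exponent in Theorem 5.3 grows as $\eta$ decreases.

## 8 Related Work

| Protocol | Only bit proofs and linear checks | Mean squared error | Cost per sample |
|---|---|---|---|
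| Binomial [BC22, BGKW24] | yes | $\Theta(\log(1/\delta)/\varepsilon^2)$ | $\Theta(\log(1/\delta)/\varepsilon^2)$ coins |
| Laplace circuit [SH25] | no | $O(1/\varepsilon^2)$ | $\mathrm{poly}(\log\frac1\varepsilon,\log\frac1\delta)$ gates |
| Theorem 4.3(a) | yes | $O(1/\varepsilon^2)$ | $\log\frac1\delta+O(\log\frac1\varepsilon+\log\log\frac1\delta)$ coins |
| Theorem 4.3(b), $\delta=0$ | yes | $O(1/\varepsilon^2)$ | $\log q+O(\log\frac{2n}\varepsilon)$ coins |
| Theorem 5.3 | yes | $(1+\eta)v(\varepsilon)$ | $\delta^{-O_\eta(1)}\log\frac2\varepsilon$ coins |

*Table 1: Verifiable counting with one prover.*

Dwork et al. [DKM+06] first built DP noise from shared fair coins. They used sums for binomial noise and circuits for geometric noise, and later work keeps this division. Eriguchi et al. [EIKN22] generate binomial noise without interaction, but their Laplace protocols interact. Bell et al. [BGKW24] certify the binomial mechanism. Sun and He [SH25] certify a Laplace circuit, and compare it with Noisette, which uses a lookup table. If non-linear proofs are allowed, these reach Laplace accuracy far more cheaply than Theorem 5.3. We know of no earlier scheme that reaches error $O(1/\varepsilon^2)$, uniformly in $\delta$, by fixed linear openings of fair coins.

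In the shuffle model, Ghazi et al. [GKMP20] prove $\Omega(\log(1/\delta))$ barriers similar to Proposition 6.2. They overcome them with correlated, infinitely divisible noise, and [GKM23] does so under pure DP. Additive randomised encodings [HIKR23, BEGI25] also decode non-linear information from a sum. In all these works a party may sample an arbitrary local distribution. In our setting each summand is a fixed vector times a single fair coin, which is why public coins can enforce its distribution.

Several of our tools are borrowed:

- Lemma 2.1 is a form of randomised rounding, as used in [BBGN19].
- Lemma 2.3 is the known idea of removing $\delta$ by mixing in a distribution of full support; see [BV18].
- Lemma 4.1 uses the Bhattacharyya bound for random codes [Gal68].
- Coarse-to-fine decoding of residues, with more redundancy at coarse scales, comes from phase estimation [Kit95, HBB+09]. Joseph et al. [JKMW19] use a related idea in local DP.

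Canonne, Su and Vadhan [CSV25] study the randomness needed by unrestricted DP mechanisms. Theorem 6.1 concerns linear schemes only.

## 9 Concluding Remarks

With new weights and a public decoder, the protocol of Biswas and Cormode achieves pure DP and the optimal order of error. In the cryptographic regime, its number of coins is then optimal among linear schemes up to a factor $1+o(1)$.

We reach the Laplace constant only for one prover, with $\delta>0$ and $\mathrm{poly}(1/\delta)$ coins. We do not know whether linear schemes can reach it with $\mathrm{polylog}(1/\delta)$ coins, or with $\delta=0$.

## A Deferred Security Proof

*Proof of Theorem 3.1.*

**Completeness.** We have $\hat c_j=\mathrm{Com}(b_j,(-1)^{e_j}s_j)$. The check in step 5 then follows from the homomorphic property.

**Soundness.** The bit oracle receives openings of every client input and every $c_j$. Each $v_j$ is fixed before $e_j$ is drawn, so all the $b_j$ are independent and fair.

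Multiply the $K$ checks together. The recorded openings open the left side to $Qu+Z^*$, while the provers open it to $\sum_ky_k$. If these differ in any coordinate, we have broken binding and hence computed a discrete logarithm.

**Zero knowledge.** Let prover $k$ be honest. The other provers' shares and all client commitments are distributed independently of the inputs, so the simulator samples them. It then computes
$$y_k=(Qu+Z)-\sum_{k'\ne k}X_{k'}u .$$

Since $\delta<1$, the supports of $Z$ and $Z+u$ intersect. So $u$, and with it $y_k$, lies in the span of the $a_j$. The simulator solves $u=\sum_j\gamma_ja_j$ and $y_k=\sum_jb'_ja_j$ over $\mathbb Z_q$. It samples uniform $s'_j$ and sets
$$\hat c_j=\mathrm{Com}(b'_j,s'_j)\,C_k^{-\gamma_j},\qquad z_k=\sum_js'_ja_j .$$
It samples the public coins $e_j$ in advance and derives each $c_j$ from $\hat c_j$. It answers the oracle calls with acceptance and with these coins.

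In both the real and the simulated execution, the $\hat c_j$ and $e_j$ are uniform and independent of $y_k$ and the earlier messages. In both, $z_k$ is the unique vector that passes the check. The two views therefore have the same distribution. ∎
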